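# CREW: Learning a Conservative Reward Is Statistically Equivalent to Online Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many model-based offline reinforcement learning (RL) methods learn one conservative environment from data and hand it to an online RL algorithm. Guarantees for this recipe have relied on pointwise uncertainty estimates or on special model structure. This paper determines when it can work for a general finite model class $\mathcal M$ with horizon $H$.

The smallest error of such an environment, learned from $n$ trajectories and judged against policies of concentrability $C$, equals the minimax average regret of online RL after $n/C$ episodes, under the hardest known policy constraint and regularizer. The equality holds up to $H^2$, $\log|\mathcal M|$ and other logarithmic factors. The upper bound is attained by Conservative Reward by Ensemble Weighting (CREW), which keeps the maximum-likelihood dynamics and changes only the reward. The lower bound holds for every simulated environment. In particular, all coverable classes admit accurate conservative rewards, while a single ReLU reward can require exponentially many samples.

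## I. Introduction

Offline RL learns a policy from logged trajectories. A model fitted to these trajectories is unreliable where the data are scarce, and a policy optimizer will exploit its mistakes.

One remedy evaluates each policy in the worst model consistent with the data [2], [3]. This is statistically efficient for every finite model class [2], but the model must be refitted against the policy throughout optimization.

A second remedy builds a single conservative environment in advance [1], [4], [5]. CROP, by Li et al. [1], takes a particularly simple form. It penalizes the predicted rewards of random actions and leaves both the transition estimator and the policy optimizer unchanged. Its authors suggest that offline RL can in this way be reduced to online RL with a conservative reward.

The analysis in [1] is tabular, and it leaves two questions open. For which model classes does such a reduction exist? Is anything lost by confining conservatism to the reward? The contributions of this paper are:

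1. **A characterization.** The minimax error of the reduction matches the minimax regret of online RL over the same class (Theorem IV.9). Polynomially many trajectories suffice if and only if online RL is sample efficient over every subset of the policies (Appendix A).
2. **A universal conservative reward.** A weighted ensemble-disagreement penalty does as well as any simulated environment, Markov or not, up to $H^2$ and logarithmic factors (Theorems IV.5 and IV.6). It requires no knowledge of the behavior policy, and a linear program sets its strength.
3. **New positive and negative cases.** Classes with coverability or Bellman rank $d$ admit error $\tilde O(H^2\sqrt{Cd\log|\mathcal M|/n})$, even when pointwise uncertainty bounds are vacuous. Conversely, every regret lower bound for online RL becomes a lower bound for conservative environments.

Section II reviews related work, and Section III defines the two problems. Section IV presents the method and proves the equivalence. Section V gives examples, Section VI discusses limitations, and Section VII concludes.

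## II. Related Work

**Model-free offline RL:** Pessimistic value iteration subtracts a pointwise uncertainty bound from each backup [6]. Bellman-consistent pessimism avoids such bounds by minimizing over a version space for each policy [7]. The survey [8] compares the two approaches. Liu et al. [9] use decision-estimation ideas from online RL to bound the difficulty of selecting a policy offline.

**Model-based offline RL:** The analyses of MOPO [4] and MOReL [5] assume a pointwise error estimator or a detector of unknown state-action pairs. Rep-LCB [10] is the closest positive result. It constructs an almost pessimistic reward penalty for low-rank MDPs with unknown features, assuming that the behavior policy gives every action a probability bounded below. Dann et al. [11] learn simulators through a minimax game.

**Disagreement and exploration:** In classification, selective prediction is closely tied to active learning through the disagreement coefficient [12], [13]. That relation is the closest analogue of our theorem. Abstaining where selected consistent hypotheses disagree is the idea behind Rejectron [14]. Our complexity measure is a Hellinger, policy-level variant of the disagreement coefficients in [13], [15]. Our online arguments draw on the decision-estimation framework [16] and on tempered posteriors [17].

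The present result differs from this work in three respects:

- It gives a necessary and sufficient condition for learning a conservative environment.
- It converts uncertainty about whole policies into an additive state-action penalty, which need not bound the model error at any single state.
- It compares offline error with online regret in both directions, including the dependence on coverage.

## III. Preliminaries

An episodic Markov decision process (MDP) has finite state and action spaces, horizon $H$, and a fixed initial state. A model $M$ specifies the law $M_h(s,a)$ of the reward and next state at each step $h$. Rewards at step $h$ take finitely many values in $[-R_h,R_h]$, where $\sum_hR_h\le1$. The true model $M^*$ belongs to a known finite class $\mathcal M$.

Let $\Pi$ be a finite set of Markov policies. A mixture $q\in\Delta(\Pi)$ draws one policy at the start of the episode. If $\Pi$ contains all deterministic Markov policies, mixtures reproduce all stochastic Markov policies. We write $J_M(q)$ for the expected return, $P_M^q$ for the trajectory law, and $p^q_{M,h}$ for the law of $(s_h,a_h)$. Put $J=J_{M^*}$ and $\iota_m=\log(2m|\mathcal M|)$. Throughout, $n,K,C\ge2$.

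**The offline problem.** The data are $n$ independent trajectories of an unknown behavior mixture $\mu$. A mixture $q$ is *$C$-covered* if $p^q_{M^*,h}\le C\,p^\mu_{M^*,h}$ for all $h$.

The learner outputs a *surrogate*: a function $\hat J:\Pi\to\mathbb R$, extended to mixtures by averaging. The expected return in any simulated environment is a surrogate. Its error is

$$
\operatorname{err}(\hat J)=\max_{q}\ \max_{q'\ C\text{-covered}}\Big\{[J(q')-J(q)]-[\hat J(q')-\hat J(q)]\Big\}\ \ge 0. \tag{1}
$$

This is the loss of a black-box reduction to online RL. Whatever policy an optimizer returns, its true regret against a covered comparator exceeds its simulated regret by at most $\operatorname{err}(\hat J)$. Define

$$
\mathcal E(n,C)=\inf_{\text{learner}}\ \sup_{M^*,\,\mu}\ \mathbb E\operatorname{err}(\hat J).
$$

**The online problem.** A *task* consists of a known nonempty constraint set $\Pi'\subseteq\Pi$ and a known regularizer $c:\Pi'\to[-1,1]$. In each of $K$ episodes, the learner plays some $\pi_t\in\Pi'$ in the true MDP and observes the trajectory. The minimax average regret on the hardest task is

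$$
\mathcal R(K)=\sup_{\Pi',c}\ \inf_{\text{learner}}\ \max_{M^*}\ \frac1K\,\mathbb E\sum_{t=1}^K\Big[\max_{\pi\in\Pi'}(J-c)(\pi)-(J-c)(\pi_t)\Big].
$$

**Distances.** Let $D(P,P')=1-\sum_x\sqrt{P(x)P'(x)}$ be the squared Hellinger distance. Then $\sqrt D$ is a metric, and $\mathrm{TV}\le\sqrt{2D}$. Define

$$
D_q(M,M')=\mathbb E_{\pi\sim q}\,D(P_M^\pi,P_{M'}^\pi),\qquad
I_q(M,M')=\sum_{h=1}^H\mathbb E_{(s,a)\sim p^q_{M,h}}D\big(M_h(s,a),M'_h(s,a)\big).
$$

Both are linear in $q$, and $\sqrt{D_q}$ satisfies the triangle inequality.

We use the following subadditivity bound [18]. If $P$ and $P'$ are laws of a sequence $(X_1,\dots,X_m)$ with conditional kernels $P_i$ and $P'_i$, then

$$
D(P,P')\le7\,\mathbb E_P\sum_{i=1}^m D\big(P_i(\cdot|X_{<i}),P'_i(\cdot|X_{<i})\big). \tag{2}
$$

## IV. Method

> **Algorithm 1: Conservative Reward by Ensemble Weighting (CREW)**
>
> 1. **Input:** offline data, class $\mathcal M$, policy set $\Pi$, coverage level $C$.
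> 2. Compute the maximum-likelihood model $\hat M$ and the ensemble $\mathcal V$ in (3).
> 3. Compute the weights $(\eta,w)$ from (4).
> 4. Replace the reward of $\hat M$ by (5).
> 5. Run any RL algorithm over $\Delta(\Pi)$ in the resulting MDP.

### A. Model training with a weighted ensemble penalty

Let $\ell(M)$ be the sum of $\log M_h(r_h,s_{h+1}|s_h,a_h)$ over all logged transitions, and let $\hat M$ maximize it. Define the ensemble of plausible models and the uncertainty of a policy by

$$
\mathcal V=\{M\in\mathcal M:\ell(M)\ge\ell(\hat M)-\iota_n\},\qquad
u(\pi)=\max_{M\in\mathcal V}|J_M(\pi)-J_{\hat M}(\pi)|. \tag{3}
$$

In general, $u(\pi)$ is not the return of any reward function. CREW looks for the cheapest additive penalty that dominates it. With $\rho=672\,CH^2\iota_n/n$, it solves the linear program

$$
\xi=\min_{\eta\ge0,\ w\ge0}\Big\{\eta+\rho\sum_{M\in\mathcal V}w_M\ :\ \eta+\sum_{M\in\mathcal V}w_M\,I_\pi(\hat M,M)\ge u(\pi)\ \text{ for all }\pi\in\Pi\Big\}. \tag{4}
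$$

Let $\hat R_h$ be the mean reward of $\hat M$. The conservative reward is

$$
\hat r_h(s,a)=\hat R_h(s,a)-\frac\eta H-\sum_{M\in\mathcal V}w_M\,D\big(\hat M_h(s,a),M_h(s,a)\big). \tag{5}
$$

### B. Policy optimization

The learned environment has the transitions of $\hat M$ and the reward $\hat r$. It stays fixed during policy optimization, and its value is

$$
\hat J(q)=J_{\hat M}(q)-\eta-\sum_{M\in\mathcal V}w_M\,I_q(\hat M,M). \tag{6}
$$

The total weight $\sum_M w_M$ plays the role of CROP's penalty coefficient. Once $C$ is chosen, (4) determines it without online evaluation.

### C. Theoretical analysis of CREW

The analysis uses two normalizations of the class.

**Assumption IV.1.** One action at the initial state ends the episode with zero reward in every model. The policy $\pi_0$ that takes it belongs to $\Pi$.

**Assumption IV.2.** Negating all rewards of a model in $\mathcal M$ gives a model in $\mathcal M$.

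The first can be arranged by adding an action. The second is used only for lower bounds. Without it, each lower bound holds for at least one of $\mathcal M$ and its negated class, and the upper bounds hold for both.

Both problems are governed by the *disagreement modulus*

$$
\theta(x)=\max_{\bar M\in\mathcal M}\ \max_{q\in\Delta(\Pi)}\ \mathbb E_{\pi\sim q}\Big[\max_{M\in\mathcal M:\ D_q(\bar M,M)\le x}|J_M(\pi)-J_{\bar M}(\pi)|\Big]. \tag{7}
$$

The model $M$ must be hard to distinguish from $\bar M$ under the mixture $q$, but it may be chosen after $\pi$ is drawn. The maximum is attained, because it is the largest value among finitely many linear programs. Since $D\le1$, the number $\theta(1)$ is the largest difference $|J_M(\pi)-J_{M'}(\pi)|$ in the class.

**Lemma IV.3.** For all $q,M,M'$,

$$
D_q(M,M')\le7\,I_q(M,M'),\qquad I_q(M,M')\le4H\,D(P^q_M,P^q_{M'})\le4H\,D_q(M,M').
$$

Moreover, each of the $H$ terms of $I_q(M,M')$ is at most $4D(P_M^q,P_{M'}^q)$.

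*Proof.* The first inequality is (2), applied to each policy and averaged.

Fix $h$, and write $p=p^q_{M,h}$ and $p'=p^q_{M',h}$. The $h$-th term of $I_q$ equals $D(p\otimes M_h,\,p\otimes M'_h)$. By data processing, both $D(p\otimes M_h,\,p'\otimes M'_h)$ and $D(p'\otimes M'_h,\,p\otimes M'_h)$ are at most $D(P_M^q,P_{M'}^q)$. The triangle inequality gives the bound on the $h$-th term. Finally, $D(P_M^q,P_{M'}^q)\le D_q(M,M')$ by convexity. ∎

**Lemma IV.4.**

(a) The function $\theta$ is nondecreasing, and $\theta(kx)\le k\,\theta(x)$ for $k\ge1$.

(b) For every $x>0$ and either sign $\sigma\in\{+1,-1\}$, there are $\bar M$, $q$ and models $(M_\pi)_{\pi\in\Pi}$ such that

$$
D_q(\bar M,M_\pi)\le x,\qquad g(\pi):=\sigma\,[J_{M_\pi}(\pi)-J_{\bar M}(\pi)]\ge0,\qquad \mathbb E_q\,g\ge\theta(x)/2 .
$$

*Proof.* (a) Monotonicity is immediate. Replacing $q$ by $q/k+(1-1/k)\pi_0$ divides both $D_q$ and the weight of every informative policy by $k$.

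(b) Take maximizers in (7). Either the positive or the negative differences contribute at least $\theta(x)/2$. Keep those, and set $M_\pi=\bar M$ for the other policies. If the sign is not $\sigma$, negate the rewards of all these models. This preserves their distances. ∎

We first show that CREW is conservative for every policy and accurate for the covered ones.

**Theorem IV.5.** We always have $\xi\le\theta(7\rho)$. With probability at least $1-1/n$,

$$
\hat J(q)\le J(q)\ \text{ for all } q,\qquad \hat J(q)\ge J(q)-2\xi\ \text{ for all $C$-covered } q .
$$

Moreover, CREW has expected error at most $6\,\theta(7\rho)$. Hence

$$
\mathcal E(n,C)\le6\,\theta\big(4704\,CH^2\iota_n/n\big).
$$

*Proof.* **Step 1: Bound the linear program.** The program (4) is feasible and bounded. Its dual maximizes $\sum_\pi q(\pi)u(\pi)$ over $q\ge0$, subject to $\sum_\pi q(\pi)\le1$ and

$$
\sum_\pi q(\pi)\,I_\pi(\hat M,M)\le\rho\quad\text{for all }M\in\mathcal V .
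$$

Assigning any missing mass to $\pi_0$ changes neither the objective nor these constraints. So we may take $q\in\Delta(\Pi)$. By Lemma IV.3, every $M\in\mathcal V$ then has $D_q(\hat M,M)\le7\rho$. Definition (7) with $\bar M=\hat M$ gives $\mathbb E_q\,u\le\theta(7\rho)$. Strong duality yields $\xi\le\theta(7\rho)$.

**Step 2: Locate the ensemble.** The behavior probabilities cancel in likelihood ratios. Thus, for every $M$,

$$
\mathbb E\,e^{\ell(M)-\ell(M^*)}\le1,\qquad \mathbb E\,e^{[\ell(M)-\ell(M^*)]/2}\le e^{-nD(P^\mu_{M^*},P^\mu_M)} .
$$

By Markov's inequality and a union bound, with probability at least $1-1/n$ all $M\in\mathcal M$ satisfy

$$
\ell(M)-\ell(M^*)\le\iota_n,\qquad \tfrac12[\ell(M)-\ell(M^*)]\le\iota_n-nD(P^\mu_{M^*},P^\mu_M).
$$

On this event $M^*\in\mathcal V$, and $D(P^\mu_{M^*},P^\mu_M)\le3\iota_n/(2n)$ for all $M\in\mathcal V$.

Let $q$ be $C$-covered and $M\in\mathcal V$. Lemma IV.3 gives

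$$
D_q(M^*,M)\le7I_q(M^*,M)\le7C\,I_\mu(M^*,M)\le42\,CH\iota_n/n. \tag{8}
$$

The triangle inequality gives $D_q(\hat M,M)\le168\,CH\iota_n/n$. Applying Lemma IV.3 again, $I_q(\hat M,M)\le\rho$.

**Step 3: Compare values.** Let $B(q)=J_{\hat M}(q)-\hat J(q)$ be the penalty in (6). On the event of Step 2, the constraints of (4) give

$$
|J(q)-J_{\hat M}(q)|\le\mathbb E_q\,u\le B(q).
$$

Hence $0\le J(q)-\hat J(q)\le2B(q)$ for all $q$. For covered $q$, Step 2 gives $B(q)\le\eta+\rho\sum_Mw_M=\xi$. In particular, $\operatorname{err}(\hat J)\le2\xi$.

Off this event, we use $I_q\le H$, $\rho\ge H/n$ and Lemma IV.4(a) to obtain

$$
|\hat J(q)-J(q)|\le\theta(1)+\xi\max\{1,H/\rho\}\le2n\,\theta(7\rho).
$$

The error is then at most $4n\,\theta(7\rho)$, and this happens with probability at most $1/n$. ∎

No surrogate can do much better, even if it changes the dynamics or uses hidden state.

**Theorem IV.6.** We have $\mathcal E(n,C)\ge\theta(C/n)/96$. This holds even if the learner knows $\mu$ and sees which policy generated each trajectory.

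*Proof.* Let $x=C/(8n)$, and apply Lemma IV.4(b) with $\sigma=-1$. Thus $M_\pi$ lowers the value of $\pi$ by $g(\pi)$. Choose

$$
\mu=q/C+(1-1/C)\,\pi_0 .
$$

Both $q$ and $\pi_0$ are $C$-covered in every model. The laws of the dataset under $\bar M$ and $M_\pi$ have squared Hellinger distance at most $nx/C=1/8$. Their total variation distance is therefore at most $1/2$.

Suppose a learner has expected error at most $\varepsilon$ in every model. Put

$$
Y(\pi)=\hat J(\pi)-\hat J(\pi_0)-J_{\bar M}(\pi),
$$

and let $Y_+$ and $Y_-$ be its positive and negative parts.

Under $\bar M$, comparator $\pi_0$ and policy $\pi$ in (1) give $\operatorname{err}\ge Y_+(\pi)$. Comparator $q$ and policy $\pi_0$ give $\operatorname{err}\ge-\mathbb E_qY$. Since $Y_-=Y_+-Y$,

$$
\mathbb E_{\bar M}\,\mathbb E_{\pi\sim q}\,Y_-(\pi)\le2\varepsilon. \tag{9}
$$

Under $M_\pi$, comparator $\pi_0$ and policy $\pi$ give

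$$
\operatorname{err}\ge\big(g(\pi)+Y(\pi)\big)_+\ge g(\pi)-\min\{g(\pi),Y_-(\pi)\}.
$$

The minimum lies in $[0,g(\pi)]$, so its expectation changes by at most $g(\pi)/2$ when $M_\pi$ is replaced by $\bar M$. Hence

$$
\varepsilon\ge g(\pi)/2-\mathbb E_{\bar M}\,Y_-(\pi).
$$

Averaging over $\pi\sim q$ and using (9) gives $3\varepsilon\ge\theta(x)/4$. Finally, $\theta(x)\ge\theta(C/n)/8$ by Lemma IV.4(a). ∎

The same modulus controls online regret. In the proof above, an undetected loss of value defeats a conservative environment. In the next proof, an undetected gain defeats an explorer.

**Theorem IV.7.** We have $\mathcal R(K)\ge2^{-12}\,\theta(1/K)$.

*Proof.* Write $\theta=\theta(1/K)$ and assume $\theta>0$. Apply Lemma IV.4(b) with $x=1/K$ and $\sigma=+1$.

**Step 1: Remove policies that reveal too much.** Let $\lambda(\pi)=q(\pi)g(\pi)/\mathbb E_q\,g$, and define

$$
a(\pi')=\mathbb E_{\pi\sim\lambda}\,D_{\pi'}(\bar M,M_\pi).
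$$

Then $\mathbb E_q\,a\le1/K$. Let

$$
\Pi_1=\Big\{\pi:\ g(\pi)\ge\frac\theta4,\ \ a(\pi)\le\frac{8g(\pi)}{K\theta}\Big\}.
$$

Outside $\Pi_1$ we have $g\le\theta/4+K\theta a/8$. Those policies contribute at most $3\theta/8$ to $\mathbb E_q\,g\ge\theta/2$. Thus $\lambda(\Pi_1)\ge1/4$.

Take $\Pi'=\Pi_1\cup\{\pi_0\}$ and $c=J_{\bar M}+g/2$, which lies in $[-1,1]$. Note that $g$, $a$ and $c$ vanish at $\pi_0$. Under $\bar M$, the policy $\pi_0$ is optimal and playing $\pi$ costs $g(\pi)/2$. Under $M_\pi$ with $\pi\in\Pi_1$, playing $\pi_0$ costs at least $\theta/8$.

**Step 2: Change the model.** Suppose a learner has average regret at most $\kappa\theta$ in every model, where $\kappa=2^{-12}$. Then $\mathbb E_{\bar M}\sum_tg(\pi_t)\le2\kappa K\theta$. By the definition of $\Pi_1$,

$$
\mathbb E_{\bar M}\,\#\{t:\pi_t\ne\pi_0\}\le8\kappa K,\qquad \mathbb E_{\bar M}\sum_ta(\pi_t)\le16\kappa .
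$$

Apply (2) across episodes, and average over $\pi\sim\lambda(\cdot\,|\,\Pi_1)$. For some $\pi\in\Pi_1$, the laws of the whole interaction under $\bar M$ and $M_\pi$ have squared Hellinger distance at most $7\cdot4\cdot16\kappa$. Their total variation distance is at most $\sqrt{896\kappa}<0.47$.

Under $\bar M$, the learner plays $\pi_0$ at least $K/2$ times with probability at least $1-16\kappa$. Under $M_\pi$, this probability therefore exceeds $1/2$. The average regret under $M_\pi$ is then at least $\theta/32>\kappa\theta$, a contradiction. ∎

**Theorem IV.8.** We have $\mathcal R(K)\le600\,\log_2(K)\,\theta(\iota_K/K)$.

*Proof.* Write $\iota=\iota_K$. In Steps 1 and 2, fix a nonempty set $\Lambda\subseteq\Pi$ and numbers $\varepsilon,\tau>0$ with $\theta(4\tau)\le\varepsilon/4$.

**Step 1: Construct an informative mixture.** Given $\omega\in\Delta(\mathcal M)$, let $v(\pi)$ be a median of $J_{M'}(\pi)$ under $M'\sim\omega$. Call $M$ *deviant* if some $\pi_M\in\Lambda$ has $|J_M(\pi_M)-v(\pi_M)|>\varepsilon$. We claim that some $q\in\Delta(\Lambda)$ satisfies

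$$
\mathbb E_{M'\sim\omega}\,D_q(M,M')\ge\tau\quad\text{for every deviant }M. \tag{10}
$$

By the minimax theorem, it suffices to find, for each distribution $\lambda$ on deviant models, a $q$ that satisfies (10) on average over $M\sim\lambda$. Take $q$ to be the law of $\pi_M$, and suppose that the average is below $\tau$.

Draw $M\sim\lambda$ and $M'\sim\omega$ independently. By Markov's inequality, $D_q(M,M')\le4\tau$ with probability above $3/4$. By the median property, $|J_M(\pi_M)-J_{M'}(\pi_M)|>\varepsilon$ with probability at least $1/2$.

For some fixed $M'$, both events thus hold with probability above $1/4$. Taking $\bar M=M'$ in (7) gives $\theta(4\tau)>\varepsilon/4$, a contradiction.

**Step 2: Evaluate all policies in $\Lambda$.** Run $N=\lfloor2\iota/\tau\rfloor+1$ episodes. In episode $t$, let $\omega_t(M)$ be proportional to the square root of the likelihood of the previous $t-1$ trajectories. Construct $v_t$ and $q_t$ from $\omega_t$ as in Step 1. Play $\pi_t\sim q_t$ and observe the trajectory $z_t$.

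Define

$$
W_t=\sum_{M\in\mathcal M}\ \prod_{i\le t}\sqrt{\frac{P_M^{\pi_i}(z_i)}{P_{M^*}^{\pi_i}(z_i)}},\qquad \Delta_t=\mathbb E_{M\sim\omega_t}D_{q_t}(M^*,M).
$$

Given the past, $W_t$ has expectation $W_{t-1}(1-\Delta_t)$. So $W_t\exp(\sum_{i\le t}\Delta_i)$ is a supermartingale that starts at $|\mathcal M|$. Since $W_t\ge1$, we have $\sum_{t\le N}\Delta_t\le\iota$ with probability at least $1-1/K$.

On this event, (10) shows that $M^*$ is deviant in at most $\iota/\tau<N/2$ episodes. A median of $v_1(\pi),\dots,v_N(\pi)$ is then within $\varepsilon$ of $J(\pi)$ for all $\pi\in\Lambda$.

**Step 3: Eliminate policies.** Fix a task $(\Pi',c)$. Put $\theta_0=\theta(\iota/K)$, $\beta=K\theta_0/\iota$ and $G=\theta(1)$. Lemma IV.4(a) gives

$$
\theta(x)\le\theta_0+\beta x,\qquad G\le K\theta_0 .
$$

If $\theta_0=0$, all values are known and the regret is zero. Otherwise, let $\varepsilon_j=2^{-j}G$ and $\Lambda_0=\Pi'$. Let $v^{(0)}=J_M$ for an arbitrary $M\in\mathcal M$. This estimate is $\varepsilon_0$-accurate.

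In phase $j\ge1$, let $\Lambda_j$ consist of the policies in $\Lambda_{j-1}$ that maximize $v^{(j-1)}-c$ to within $2\varepsilon_{j-1}$.

- If $\varepsilon_j\ge8\theta_0$, compute $v^{(j)}$ by Step 2 on $\Lambda_j$, with $\varepsilon=\varepsilon_j$ and $\tau=\varepsilon_j/(32\beta)$. This is allowed because $\theta(4\tau)\le\theta_0+\varepsilon_j/8\le\varepsilon_j/4$.
- Otherwise, play any policy in $\Lambda_j$ for all remaining episodes.

Stop after $K$ episodes. There are at most $\log_2K$ estimation phases.

While all estimates are accurate, $\Lambda_j$ contains an optimal policy and only $8\varepsilon_j$-optimal policies. An estimation phase then costs at most $8\varepsilon_j(64\beta\iota/\varepsilon_j+1)=512K\theta_0+8\varepsilon_j$. The final phase costs at most $64K\theta_0$.

Some estimate fails with probability at most $(\log_2K)/K$. Even then, every played policy lies in $\Lambda_1$ and is $4G$-optimal. The expected total regret is therefore at most

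$$
512K\theta_0\log_2K+8G+64K\theta_0+4G\log_2K\ \le\ 600\,K\theta_0\log_2K .\qquad ∎
$$

The four bounds combine into the main result.

**Theorem IV.9.** There is an absolute constant $A$ with the following property. For every finite class satisfying Assumptions IV.1 and IV.2, all integers $K,C\ge2$, and $n=CK$,

$$
\frac{\mathcal R(K)}{A\,\iota_K\log K}\ \le\ \mathcal E(n,C)\ \le\ A\,H^2\iota_n\,\mathcal R(K).
$$

CREW attains the upper bound.

*Proof.* Theorem IV.5 and Lemma IV.4(a) bound the expected error of CREW by $O(H^2\iota_n)\,\theta(1/K)$. Theorem IV.7 gives $\theta(1/K)\le2^{12}\mathcal R(K)$.

Conversely, Theorem IV.8 and Lemma IV.4(a) give $\mathcal R(K)\le600\,\iota_K\log_2(K)\,\theta(1/K)$. Theorem IV.6 gives $\theta(1/K)\le96\,\mathcal E(n,C)$. ∎

## V. Examples

### A. Classes that admit a conservative reward

Fix $\bar M$. Let $V^{M,\pi}_h$ be the value function of $\pi$ in $M$, and define the Bellman error

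$$
f_h^{M,\pi}(s,a)=\big(\mathbb E_{M_h(s,a)}-\mathbb E_{\bar M_h(s,a)}\big)\big[r+V_{h+1}^{M,\pi}(s')\big].
$$

The first condition below is coverability [19]. The second is an all-policy form of Bellman rank [20].

**Corollary V.1.** Suppose that for every $\bar M\in\mathcal M$ and every $h$, one of the following holds.

(a) Some distribution $\nu$ satisfies $p^\pi_{\bar M,h}\le d\,\nu$ for all $\pi\in\Pi$.

(b) The matrix with rows $\pi'$, columns $(M,\pi)$ and entries $\mathbb E_{p^{\pi'}_{\bar M,h}}f_h^{M,\pi}$ has rank at most $d$.

Then $\theta(x)\le H\sqrt{32\,dx}$, and CREW has expected error $O\big(H^2\sqrt{Cd\,\iota_n/n}\big)$.

*Proof.* Abbreviate $p_h^\pi=p^\pi_{\bar M,h}$. Telescoping gives

$$
J_M(\pi)-J_{\bar M}(\pi)=\sum_h\mathbb E_{p_h^\pi}f_h^{M,\pi}.
$$

Since $|r+V^{M,\pi}_{h+1}|\le1$, we have $(f_h^{M,\pi})^2\le8D(\bar M_h,M_h)$ pointwise. If $D_q(\bar M,M)\le x$, Lemma IV.3 therefore gives $\mathbb E_{p_h^q}(f_h^{M,\pi})^2\le32x$. Let $\pi$ be in the support of $q$.

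In case (a), the Cauchy–Schwarz inequality bounds the absolute value of the $h$-th term by $\sqrt{32x\,L(\pi)}$, where $L(\pi)=\sum_{s,a}(p_h^\pi)^2/p_h^q$. Bounding one factor $p_h^\pi$ by $d\nu$ gives $\mathbb E_qL\le d$.

In case (b), write the entries as $\langle\phi(\pi'),\psi(M,\pi)\rangle$ in $\mathbb R^d$, and let $\Sigma=\mathbb E_q\,\phi\phi^\top$. Jensen's inequality gives $\psi^\top\Sigma\psi\le32x$. The same bound then holds with $L(\pi)=\phi(\pi)^\top\Sigma^\dagger\phi(\pi)$, and again $\mathbb E_qL\le d$.

Average over $\pi\sim q$, sum over $h$, and apply Theorem IV.5. ∎

Case (a) includes exogenous block MDPs [19]. It also includes low-rank MDPs with unknown features, with $d$ of the order of the rank times the number of actions [21]. Unlike the guarantee in [10], Corollary V.1 needs no lower bound on the behavior policy's action probabilities.

The factor $\sqrt{Cd/n}$ cannot be improved. Consider $d$ arms with rewards $\pm1$, where at most one arm has mean $\pm\gamma$ and the others have mean zero. The uniform mixture gives $\theta(\gamma^2/d)\ge\gamma$. Now apply Theorem IV.6 with $\gamma=\min\{1,\sqrt{Cd/n}\}$.

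### B. A single ReLU reward

Let $H=1$, with actions $a\in\{\pm1\}^m$ in addition to the terminating action. The reward is deterministic. It is either identically zero or equal to

$$
\pm\big(2\langle a,z\rangle/m-1\big)_+\quad\text{for some }z\in\{\pm1\}^m .
$$

Thus $\log|\mathcal M|=O(m)$.

Take $\bar M$ to be the zero model and $q$ uniform on $\{\pm1\}^m$. By Hoeffding's inequality, every model has $D_q(\bar M,M)\le e^{-m/8}$. For each action $a$, the choice $z=a$ changes its value by one. Hence $\theta(e^{-m/8})\ge1$, and

$$
\mathcal E(n,C)\ge1/96\quad\text{whenever } n\le Ce^{m/8}.
$$

In contrast, by (8), the adversarial value $\min_{M\in\mathcal V}J_M(q)$ of [2] makes (1) at most $O(\sqrt{CH\iota_n/n})$ with high probability, for every finite class. This value is concave in $q$ and in general is not the return of any environment. So committing to one environment can cost an exponential factor in samples.

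### C. Two simplifications that fail

*Pointwise lower bounds are too demanding.* Suppose the episode moves to one of $L$ states uniformly at random. The reward there is one, except possibly at one unknown state where it is zero. Add the negated models and the terminating action. Corollary V.1 applies with $d=2$. However, the data cannot rule out zero reward at an unvisited state. A reward that is conservative at every state therefore needs $\Omega(L)$ samples to be accurate for the behavior policy.

*Unconstrained online regret is too permissive.* Add to the ReLU class one action whose next state identifies the model. Unconstrained online RL now has constant total regret. The offline lower bound is unchanged, because the behavior policy need not use that action. The supremum over constraint sets in $\mathcal R$ is therefore necessary.

## VI. Discussion

The results support the main design choice of CROP. Up to $H^2$ and logarithmic factors, nothing is gained in minimax error by making the dynamics conservative. The form of the penalty does matter. CROP's ideal penalty is inversely proportional to the behavior probability of the action. Under uniform behavior it is constant and cancels from (1).

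The results also show what it costs to drop adversarial updates during policy optimization. With those updates, only the estimation complexity $\log|\mathcal M|$ matters. Without them, the learner also pays the exploration complexity of the class, although it never explores.

There are three limitations.

- **Scope of the criterion.** Criterion (1) protects every policy that an optimizer might return, and it admits mixtures, such as the behavior policy, as comparators. The lower bound does not exclude an environment tailored to one exact planner, which could simply encode a precomputed policy.
- **Remaining gap.** The bounds differ by $H^2$ and by logarithmic factors, including $\log|\mathcal M|$. A similar estimation gap appears in the general theory of online decision making [16].
- **Computation.** The equivalence is statistical. Program (4) has a variable for each plausible model and a constraint for each policy, and no computational efficiency is claimed.

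## VII. Conclusion

Offline RL reduces to online RL in one learned conservative environment precisely when the model class can be explored efficiently under every policy constraint. Up to the stated factors, the error with $n$ trajectories and coverage $C$ is the average online regret after $n/C$ episodes. A reward penalty on the maximum-likelihood model attains this error. Computing the ensemble weights efficiently for structured classes remains open.

## Appendix A. Extension to Online RL Without Regularizers

The regularizer makes the rates in Theorem IV.9 match. It is not needed for polynomial equivalence. Let $\mathcal R_0(K)\le\mathcal R(K)$ be defined with $c\equiv0$, so that a task is ordinary online RL over a subset of the policies.

**Theorem A.1.** Let $0<\varepsilon\le1$ and $K\ge\varepsilon^{-2}$. If $\mathcal R_0(K)<\varepsilon/16$, then $\theta(2^{-24}\varepsilon^2/K)<\varepsilon$.

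*Proof.* Put $x=2^{-24}\varepsilon^2/K$ and suppose $\theta(x)\ge\varepsilon$. Apply Lemma IV.4(b) with $\sigma=+1$.

**Step 1: Select policies of similar value.** Since $g\le2$, the set $\{g\ge\varepsilon/4\}$ has $q$-mass at least $\varepsilon/8$. Cover $[-1,1]$ by at most $33/\varepsilon$ intervals of length $\varepsilon/16$. This gives a set $B$ of mass $b\ge\varepsilon^2/264$ on which $g\ge\varepsilon/4$ and $J_{\bar M}$ varies by at most $\varepsilon/16$.

Let $\lambda=q(\cdot\,|\,B)$. For independent $\pi,\pi'\sim\lambda$, we have $\mathbb E\,D_{\pi'}(\bar M,M_\pi)\le x/b$. Define

$$
\Pi'=\{\pi'\in B:\ \mathbb E_{\pi\sim\lambda}D_{\pi'}(\bar M,M_\pi)\le2x/b\}.
$$

Markov's inequality gives $\lambda(\Pi')\ge1/2$. With $\lambda'=\lambda(\cdot\,|\,\Pi')$, every $\pi'\in\Pi'$ therefore satisfies

$$
\mathbb E_{\pi\sim\lambda'}\,D_{\pi'}(\bar M,M_\pi)\le4x/b\le2^{-13}/K. \tag{11}
$$

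**Step 2: Bound the regret on $\Pi'$.** Draw $\pi\sim\lambda'$ and consider any online learner. Let $F_t$ be the event $|J_{M_\pi}(\pi_t)-J_{\bar M}(\pi_t)|\le\varepsilon/16$.

First run the learner in $\bar M$, so that $\pi_t$ is independent of $\pi$. The squared value difference is at most $8D_{\pi_t}(\bar M,M_\pi)$. By (11) and Markov's inequality, $F_t$ fails with probability at most $2^{11}\cdot2^{-13}/(K\varepsilon^2)\le1/4$.

Now run the learner in $M_\pi$. By (2), (11) and Jensen's inequality, the law of the interaction changes by at most $\sqrt{14\cdot2^{-13}}<1/4$ in total variation, on average over $\pi$. So $F_t$ has probability at least $1/2$.

On $F_t$, the regret in episode $t$ is at least $\varepsilon/4-\varepsilon/16-\varepsilon/16=\varepsilon/8$, and it is always nonnegative. Hence $\mathcal R_0(K)\ge\varepsilon/16$, a contradiction. ∎

Suppose that $K\ge\varepsilon^{-2}$ episodes give average regret below $\varepsilon/16$ on every policy subset. By Theorems A.1 and IV.5, CREW then has expected error at most $6\varepsilon$ once $n\ge A'CH^2K\iota_n/\varepsilon^2$, for an absolute constant $A'$.

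Conversely, suppose $\mathcal E(n,2)\le\varepsilon$. Theorems IV.6 and IV.8 give $\mathcal R_0(K)=O(\varepsilon\log K)$ once $K\ge n\iota_K/2$.

Thus a family of classes admits conservative environments from a number of trajectories polynomial in $H$, $C$, $\log|\mathcal M|$ and $1/\varepsilon$ if and only if online RL over every policy subset has sample complexity polynomial in $H$, $\log|\mathcal M|$ and $1/\varepsilon$.
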